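\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb R}\def\N{\mathbb N}\def\T{\mathbb T}
\def\CC{\mathcal C}\def\DD{\mathcal D}\def\EE{\mathcal E}\def\GG{\mathcal G}
\def\II{\mathcal I}\def\KK{\mathcal K}\def\LL{\mathcal L}\def\PP{\mathcal P}
\def\RR{\mathcal R}\def\TT{\mathcal T}\def\XX{\mathcal X}
\def\eps{\varepsilon}
\def\Ccl{C_{\rm cl}}\def\Csol{C_{\rm sol}}
\DeclareMathOperator{\cl}{cl}\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\lev}{lev}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{Optimal Mesh Refinement\\ without Knowledge of the Equation}
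\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a mesh refinement strategy, driven by a fixed recurrent network, which treats both the PDE and its discretization as a black box. It evaluates no residual and has no tuning parameters. Coupled with any method that satisfies a C\'ea-type estimate, it attains the best possible convergence rate, measured against the cumulative number of elements, for every second order system of Fredholm index zero with piecewise smooth coefficients. For arbitrary problems, we show that a saturation property of the exact solution suffices for optimal rates and that, in a minimax sense, no black-box strategy can do without it.
\end{abstract}

\maketitle

\section{Introduction}
Optimal convergence rates of adaptive finite element methods were first proved in~\cite{bdd,stevenson07,ckns}, and the arguments were later condensed into a few axioms~\cite{axioms}. The theory now covers inf-sup stable problems~\cite{infsup}, non-residual estimators with inexact solvers~\cite{nonres}, large bulk parameters~\cite{ds}, maximum marking~\cite{li}, and certain time-stepping schemes~\cite{fnn}. These results concern variants of the loop
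\begin{align*}
\fbox{Solve}\longrightarrow\fbox{Estimate}\longrightarrow\fbox{Mark}\longrightarrow\fbox{Refine}
\end{align*}
and rest on an a~posteriori analysis of the equation and the discretization at hand. If either of the two changes, properties such as discrete reliability have to be established again.

Bohn and Feischl~\cite{bf} proposed to replace the two middle steps by a recurrent neural network (RNN), with the aim of obtaining a black-box tool that needs no knowledge of the differential operator. They proved two existence results. In the first, the network emulates the residual estimator and D\"orfler marking, so that its weights encode the operator. In the second, the problem is general, but the network contains an approximation of the exact solution. This leaves the underlying question open: \emph{Is there one strategy which sees only the output of the solver and is optimal regardless of the equation and of the method used to solve it?}

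We give such a strategy and determine its limits. All we require of the solver is an a~priori estimate of C\'ea type with an unknown constant.
\begin{itemize}
\item The strategy is optimal for all second order systems of Fredholm index zero with piecewise smooth coefficients, in every dimension and for every polynomial degree (Section~\ref{sec:main1}). This includes indefinite, saddle point, and non-monotone quasilinear problems. The operator is never accessed. The right-hand side is read only if it is rough and the elements are of higher order.
\item For lowest order elements, the coefficients or the solution may also jump across unknown curved interfaces, with singularities at unknown places (Section~\ref{sec:main2}). In two dimensions, every possible rate below the generic maximum $1/2$ is attained.
\item For an arbitrary problem, the strategy is optimal as soon as the exact solution has a qualitative saturation property. If this property fails, then every black-box strategy, however it was trained, fails on rearrangements of the solution (Section~\ref{sec:main3}).
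\end{itemize}
For the problems of the first item, an a~priori estimate for a new method thus already yields an optimal adaptive algorithm for that method.

The difficulty is that a quasi-optimal solver may err by a large multiple of the best approximation error. It can therefore erase all signs of a singularity on the finest $k$ levels of the mesh, and $k$ is unknown. We guard against all $k$ at once. With a budget of $N$ elements, the $4^{-k}N$ most important simplices of the refinement history are refined $k$ levels deep, for every $k$. The total cost is $\mathcal O(N)$, and only the proof needs to know which $k$ is the right one.

Section~\ref{sec:main} defines the strategy and states the main results. Section~\ref{sec:disc} relates them to earlier work and comments on implementation and limitations. Section~\ref{sec:proofs} contains the proofs.

\section{Model Problem \& Main Results}\label{sec:main}
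Let $D\subset\R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain. The unknown is a field $g\in L^2(D;\R^m)$, for instance the gradient of the solution of a PDE. We write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$ and $\|\cdot\|:=\|\cdot\|_D$.

\subsection{Optimal mesh refinement}
Let $\TT_0$ be a conforming triangulation of $D$ into compact simplices which satisfies the matching condition of~\cite{stevenson08}, and set $N_j:=2^j\#\TT_0$ for $j\in\mathbb Z$. Newest vertex bisection generates a binary forest $\TT_\infty$ of uniformly shape regular simplices. A simplex $T\in\TT_\infty$ has a level $\lev T$, a size $h_T:=|T|^{1/d}$, and two children $T',T''$.

A \emph{subtree} is a finite subset of $\TT_\infty$ that contains the ancestors of its members. Bisecting the members of a subtree gives a \emph{partition} $\PP$. We denote this subtree by $\II(\PP)$, so that $\#\PP=N_0+\#\II(\PP)$. We set $h_\PP:=\max_{T\in\PP}h_T$, and $\PP^{+k}$ results from $\PP$ by $k$ uniform bisections. The overlay $\oplus$ of partitions corresponds to the union of their subtrees.

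Conforming partitions are called \emph{meshes} and form the set $\T$. The partitions $\TT_0^{+j}$ and overlays of meshes are meshes. Each partition $\PP$ has a coarsest refinement $\cl\PP\in\T$. By~\cite[Sections~5--6]{stevenson08}, there is $\Ccl\ge1$ such that
\begin{gather}
\#\II(\cl\PP)\le\Ccl\,\#\II(\PP),\label{eq:cl1}\\
\text{for each $T\in\cl\PP\setminus\TT_0$ there is $S\in\II(\PP)$ with $h_S+\dist(S,T)\le\Ccl h_T$.}\label{eq:cl2}
\end{gather}

A \emph{sensor} is a family $(\delta_T)_{T\in\TT_\infty}$ of seminorms on $L^2(D;\R^m)$ such that $\sum_T\delta_T(v)^2\le C_\delta^2\|v\|^2$ for all $v$. It defines the error functional
\begin{align*}
\EE(v,\PP)^2:=\sum_{T\in\TT_\infty\setminus\II(\PP)}\delta_T(v)^2 .
\end{align*}
Then $\EE(\cdot,\PP)$ is a seminorm, is bounded by $C_\delta\|\cdot\|$, and decreases under refinement.

We use three sensors, none of which involves a differential operator. Fix a degree $r\in\N_0$. Let $\Pi_\PP$ and $\Pi_T$ be the $L^2$-projections onto the (piecewise) polynomials of degree at most $r$ on $\PP$ and on $T$. The \emph{detail} $Q_Tv:=(\Pi_{T'}+\Pi_{T''}-\Pi_T)v$ is supported in $T$.
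\begin{enumerate}
\item[(S1)] The choice $\delta_T(v):=\|Q_Tv\|$ gives the best approximation error $E(v,\PP):=\|v-\Pi_\PP v\|$.
\item[(S2)] For pairs $(v,f)$, let $\osc_T:=h_T\|f-\Pi_Tf\|_T$ and $\delta_T(v,f)^2:=\|Q_Tv\|^2+\osc_T^2-\osc_{T'}^2-\osc_{T''}^2$. This is a non-negative quadratic form. It gives the total error
\begin{align*}
E^{\rm tot}((v,f),\PP)^2:=E(v,\PP)^2+\osc(f,\PP)^2,\qquad\osc(f,\PP)^2:=\sum_{T\in\PP}\osc_T^2.
\end{align*}
\item[(S3)] For $r=0$, let $v_T$ be the mean of $v$ on $T$. Call $S$ a \emph{neighbor} of $T$, written $S\sim T$, if $\lev S=\lev T$ and $S\cap T\ne\emptyset$. We set
\begin{align*}
\widehat\delta_T(v)^2:=\|Q_Tv\|^2+J_T(v)^2,\qquad J_T(v)^2:=|T|\sum_{S\sim T}|v_T-v_S|^2 .
\end{align*}
This is a sensor by Lemma~\ref{lem:jump} below. Its error functional $\widehat E$ satisfies $\widehat E\ge E$.
\end{enumerate}
We say that the rate $s>0$ is \emph{possible} for $g$ and $\EE$ if
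\begin{align}\label{eq:class}
|g|_{s,\EE}:=\sup_{n\in\N_0}\,(n+1)^s\min_{\TT\in\T,\ \#\TT-N_0\le n}\EE(g,\TT)<\infty .
\end{align}
This is the usual notion. Indeed, let $\mathcal S^{r+1}(\TT)$ be the continuous piecewise polynomials of degree $r+1$. Veeser~\cite[Section~3]{veeser} proved that
\begin{align}\label{eq:veeser}
\min_{W\in\mathcal S^{r+1}(\TT)}\|\nabla(v-W)\|\simeq E(\nabla v,\TT)\quad\text{for all }v\in H^1(D),\ \TT\in\T,
\end{align}
and likewise with homogeneous Dirichlet conditions. For the Poisson problem, $E^{\rm tot}((\nabla u,f),\TT)$ is therefore equivalent to the residual estimator, and~\eqref{eq:class} defines the approximation classes of~\cite{ckns,axioms,bf}.

\subsection{Definition of the network and of the algorithm}
The recurrence of our network follows the refinement history of the current mesh $\TT$. Given a field $G$, the input is $x_T:=\delta_T(G)^2$ for $T\in\II(\TT)$. One neuron runs from the leaves to the roots, and a second one runs back:
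\begin{align}\label{eq:net}
\zeta_T:=x_T+\zeta_{T'}+\zeta_{T''},\qquad\frac1{y_T}:=\frac1{\zeta_T}+\frac1{y_{{\rm parent}(T)}}.
\end{align}
Here $\zeta=0$ on the elements of $\TT$, the last term is omitted for roots, and $y_T:=0$ if $\zeta_T=0$. The outputs $y_T$ are Binev's modified errors~\cite{binev}.

We order $\II(\TT)$ by decreasing $y_T$ and break ties in favor of lower levels. The first $n$ simplices (all of them, if there are fewer) form a subtree. We denote its partition by $\PP_n$.

\begin{algorithm}\label{alg}
\textbf{Input:} Initial mesh $\TT_0$.\\
For $\ell=0,1,2,\ldots$ do:
\begin{enumerate}
\item Call the solver on $\TT_\ell$ to obtain $G_\ell$.
\item Apply the network~\eqref{eq:net} to $G_\ell$ and $\TT_\ell$.
\item For all $j,k\in\N_0$ with $j+2k=\ell+1$, set $\CC_{\ell,k}:=\cl\big(\PP_{N_j}\oplus\TT_0^{+j}\big)$.
\item Set $\TT_{\ell+1}:=\TT_\ell\oplus\cl\big(\bigoplus_k\CC_{\ell,k}^{+k}\big)$.
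\end{enumerate}
\textbf{Output:} Nested meshes $\TT_\ell$ and approximations $G_\ell$.
\end{algorithm}

With $\cost(\ell):=\sum_{i=0}^\ell\#\TT_i$, we say that the algorithm \emph{attains the rate $s$} if
\begin{align*}
\sup_{\ell\in\N_0}\,\cost(\ell)^s\big(\|g-G_\ell\|+\EE(g,\TT_\ell)\big)<\infty .
\end{align*}
The following is our only hypothesis on the numerical method.

\begin{assumption}\label{ass:solver}
There are $\Csol\ge1$ and $0\le\kappa<2^{-s}$ such that, with $G_{-1}:=0$,
\begin{align*}
\|g-G_\ell\|\le\Csol\big(\EE(g,\TT_\ell)+h_{\TT_\ell}^{ds}\big)+\kappa\|g-G_{\ell-1}\|\quad\text{for all }\ell\in\N_0.
\end{align*}
\end{assumption}

By~\eqref{eq:veeser}, C\'ea's lemma for Lagrange elements of degree $r+1$ implies this assumption. The term $h^{ds}$ leaves room for consistency errors, and $\kappa$ leaves room for inexact solves. The algorithm knows neither $s$, nor $\Csol$, nor $\kappa$.

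\subsection{Main Result 1}\label{sec:main1}
Let $\Gamma_1,\ldots,\Gamma_{m_1}$ be possibly empty unions of boundary faces of $\TT_0$, and let $m_2\ge0$. With $H^1_\Gamma(D)$ denoting the functions that vanish on $\Gamma$, set
\begin{align*}
\XX:=\Big(\prod_{i=1}^{m_1}H^1_{\Gamma_i}(D)\Big)\times L^2(D)^{m_2}.
\end{align*}
For $v=(v_1,v_2)\in\XX$, write $\GG v:=(\nabla v_1,v_2)$ and $\DD v:=(\nabla v_1,v_2,v_1)$. Let $u\in\XX$ be a solution of
\begin{align}\label{eq:pde}
\int_D\big(A_1(x,u_1)\nabla u_1+A_2(x)u_2+a(x,u_1)\big)\cdot\DD v\,dx=\int_Df\cdot v_1\,dx\quad\text{for all }v\in\XX,
\end{align}
where $f\in L^2(D)^{m_1}$ and the values of $A_1,A_2$ are linear maps. The field of interest is $g:=\GG u$.

\begin{assumption}\label{ass:pde}
\begin{enumerate}
\item[(i)] For each $T\in\TT_0$, the coefficients $A_1,A_2,a$ are $C^\infty$ on $T\times\R^{m_1}$.
\item[(ii)] Either the problem is linear, i.e., $A_1$ is independent of $u_1$ and $a$ is affine in $u_1$, or $u_1\in C^{0,\alpha}(\overline D)$ for some $0<\alpha\le1$. In the linear case we set $\alpha:=1$.
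\item[(iii)] With $A:=(A_1(\cdot,u_1),A_2)$, the operator $\LL\colon\XX\to\XX^\star$ given by $\langle\LL w,v\rangle:=\int_DA\,\GG w\cdot\DD v\,dx$ is Fredholm of index zero.
\end{enumerate}
\end{assumption}

Condition~(iii) holds for every well-posed linear problem of this form, since the contribution of $a$ is compact. Examples are convection-diffusion, Helmholtz, elasticity and Stokes problems, eigenvalue problems, and well-posed transmission problems with sign-changing coefficients. H\"older continuous solutions of $-{\rm div}(A_1(x,u)\nabla u)=f$ with uniformly positive definite $A_1$ are covered as well. So are stationary Navier--Stokes flows with H\"older continuous velocity, at any Reynolds number.

\begin{theorem}\label{thm:elliptic}
Suppose Assumption~\ref{ass:pde}, and let $r\in\N_0$ and $s>0$.
\begin{enumerate}
\item[(a)] Run Algorithm~\ref{alg} with the sensor {\rm(S2)} on the pairs $(G_\ell,f)$. If the rate $s$ is possible for $(g,f)$ and $E^{\rm tot}$, then it is attained with every solver that satisfies Assumption~\ref{ass:solver}.
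\item[(b)] Suppose that $\osc(f,\TT)\lesssim h_\TT^{ds}$ for all $\TT\in\T$. Then the same holds for $g$, $E$ and the sensor {\rm(S1)}, so that the algorithm reads nothing but $G_\ell$.
\end{enumerate}
\end{theorem}

The condition in~(b) holds for every $f\in L^2$ if $s\le1/d$. It holds for $s\le(r+1)/d$ if $f$ is piecewise $H^r$ on $\TT_0$. The proof is given in Section~\ref{sec:proofell}.

\subsection{Main Result 2}\label{sec:main2}
In Theorem~\ref{thm:elliptic}, the initial mesh resolves the jumps of the coefficients. For $r=0$, we can dispense with this information too. Let $D'$ be another polyhedral Lipschitz domain with an initial mesh $\TT_0'$ as above. Let $\Psi\colon\overline{D'}\to\overline D$ be a bi-Lipschitz bijection which is $C^\infty$ on each element of $\TT_0'$. We call $\Psi(\TT_0')$ a \emph{curved triangulation}. It is unrelated to $\TT_0$ and unknown to the algorithm. We set $s_\star:=1/(2d-2)$.

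\begin{theorem}\label{thm:fronts}
Let $r=0$. Suppose that, for some curved triangulation, one of the following holds:
\begin{enumerate}
\item[(i)] $g=\GG u$, where the hypotheses of Section~\ref{sec:main1} hold with the curved triangulation in place of $\TT_0$;
\item[(ii)] $g$ is any field which is $H^1$ on each curved cell.
\end{enumerate}
Then Algorithm~\ref{alg} with the sensor {\rm(S3)} attains every rate $s\le1/d$ that is possible for $\widehat E$, with every solver that satisfies Assumption~\ref{ass:solver}. These rates include every $s<s_\star$ that is possible for $E$. They include $s_\star$ if $g$ is Lipschitz on each curved cell.
\end{theorem}

The exponent $s_\star$ is the familiar rate of isotropic refinement along a jump that is not aligned with the mesh, where uniform refinement gives $1/(2d)$. For $d=2$, it is also the generic maximal rate $1/2$ of lowest order elements. We prove the theorem in Section~\ref{sec:prooffronts}.

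\subsection{Main Result 3}\label{sec:main3}
Both theorems follow from a result in which no equation appears.

\begin{definition}
A mesh $\CC$ is \emph{$M$-good} if $\EE(g,\CC)+h_\CC^{ds}\le M(\#\CC)^{-s}$. The field $g$ is \emph{$s$-saturated} if for all $M,\eps>0$ there is $k\in\N$ such that
\begin{align*}
\EE(g,\CC^{+k})\le\eps\,(\#\CC)^{-s}\quad\text{for all $M$-good meshes }\CC.
\end{align*}
\end{definition}

No bound on $k$ is required. Clearly, the following condition is sufficient:
\begin{align}\label{eq:strong}
\text{for all $q>0$ there is $k\in\N$ with}\quad\EE(g,\CC^{+k})\le q\big(\EE(g,\CC)+h_\CC^{ds}\big)\quad\text{for all }\CC\in\T.
\end{align}

\begin{theorem}\label{thm:suff}
For any sensor, let $g$ be $s$-saturated with $|g|_{s,\EE}<\infty$. Then Algorithm~\ref{alg} attains the rate $s$ with every solver that satisfies Assumption~\ref{ass:solver}.
\end{theorem}

For the converse we use the sensor~(S1) and admit all conceivable competitors. A \emph{black-box strategy of cost $N$} calls the solver on finitely many meshes, not necessarily nested, whose cardinalities always sum to at most $N$. It then returns a field $\widetilde G$. Each mesh, and $\widetilde G$, may depend in any measurable way on the previous answers and on random numbers.

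A strategy designed for a single field can simply return that field, so a lower bound must involve a family of fields. The ranges of the $Q_T$ are mutually orthogonal and have the same dimension. Fix an orthonormal basis in each of them. Given a mesh $\CC$, let $\pi$ be an automorphism of the rooted forest $\TT_\infty\setminus\II(\CC)$. A \emph{rearrangement of $g$ below $\CC$} is a field
\begin{align*}
g_\pi^\pm:=\Pi_\CC g\pm\sum_{T\notin\II(\CC)}g_{T,\pi},
\end{align*}
where $g_{T,\pi}$ lies in the range of $Q_{\pi(T)}$ and has the same coefficients as $Q_Tg$. Thus the details of $g$ below $\CC$ keep their sizes and their tree structure, but change their positions.

\begin{theorem}\label{thm:nec}
Let $s>0$ and $r\in\N_0$.
\begin{enumerate}
\item[(a)] Let the solver be the Galerkin method of degree $r+1$ for the Poisson problem in $H^1_0(D)$. There is $c>0$ such that, for every black-box strategy of cost $N\ge2$, some $u\in H^1_0(D)$ satisfies
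\begin{align*}
|\nabla u|_{s,E}\le1\quad\text{and}\quad\mathbb E\|\nabla u-\widetilde G\|\ge c(\log N)^{-s}.
\end{align*}
Uniform refinement achieves the error $\mathcal O((\log N)^{-s})$ on this class.
\item[(b)] Let $|g|_{s,E}<\infty$. Every rearrangement below an $M$-good mesh satisfies $|g_\pi^\pm|_{s,E}\lesssim|g|_{s,E}+M$. Moreover, $g$ is $s$-saturated if and only if the following holds.

For all $M,\eps>0$ and $\Csol\ge1$ there is $K$ such that, for every $M$-good mesh $\CC$, some black-box strategy of cost $K\#\CC$ achieves
\begin{align*}
\mathbb E\|g_\pi^\pm-\widetilde G\|\le\eps\,(\#\CC)^{-s}
\end{align*}
for all rearrangements below $\CC$ and all solvers with $\|g_\pi^\pm-G_\TT\|\le\Csol E(g_\pi^\pm,\TT)$ for all $\TT\in\T$. This strategy may depend on $g$, $\CC$, and all constants.
\end{enumerate}
\end{theorem}

By~(a), membership in an approximation class is by itself of no use to a black box. The condition in~(b) holds in particular if, for each $M$ and $\Csol$, tailor-made strategies reach the error $\mathcal O(N^{-s})$ uniformly over the rearrangements. Whenever that is so, Algorithm~\ref{alg} attains the rate $s$ for $g$ without any tailoring. The two theorems are proved in Sections~\ref{sec:proofsuff} and~\ref{sec:proofnec}.

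\section{Discussion of the main results}\label{sec:disc}
\subsection{Theoretical results}
The optimality proofs cited in the introduction use the discrete equations, for instance through Galerkin orthogonality and discrete reliability. This also applies to indicators that are computed from the discrete solution alone. The averaging estimators in~\cite{axioms,nonres} are analyzed through their local equivalence to the residual estimator. Theorem~\ref{thm:elliptic} uses no discrete equation. It applies to any Petrov--Galerkin, stabilized, nonconforming or finite volume method whose a~priori analysis yields Assumption~\ref{ass:solver}. Estimates of this type with a data oscillation term are provided, e.g., by the analysis in~\cite{gudi}.

Several ingredients have predecessors. Near-best tree approximation is due to Binev and DeVore~\cite{bd}, and the recursion~\eqref{eq:net} with Lemma~\ref{lem:tree} is due to Binev~\cite{binev}. The algorithms of~\cite{bdd,cnsv} alternate such an approximation of the discrete solution with an error reduction step, which is driven by an estimator and uses known constants. Problem-independent refinement based on a fine reference solution is the idea of~\cite{demkowicz}. Spending geometrically more work on geometrically fewer large coefficients recalls the matrix-vector product of~\cite{cdd}. In one-dimensional regression, Bull~\cite{bull} places samples according to the ranks of wavelet coefficients. He also shows that adaptivity gives little on standard smoothness classes, but helps for ``detectable'' functions. Theorems~\ref{thm:suff} and~\ref{thm:nec} are close to this in spirit. Here, however, the perturbation is adversarial and proportional to the current error, and no logarithm is lost.

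Saturation is a classical hypothesis. It yields optimal rates for two-level adaptive Galerkin boundary elements~\cite{prs}, and it has been proved for Galerkin discretizations of the Laplacian, see~\cite{dn,cgg,dl}. Proposition~\ref{prop:sat} derives it from the Fredholm property of the continuous operator alone, without coercivity and without reference to a stable discretization.

\subsection{Practical implementation}
For~(S1), the inputs $x_T$ are computed from $\Pi_{\TT_\ell}G_\ell$ by the fast multiwavelet transform, which is a linear recurrence on the same tree, followed by squaring. The partitions $\PP_{N_j}$ are found by repeated median selection. Up to quadrature, steps~(2)--(4) therefore take $\mathcal O(\#\TT_\ell)$ operations.

Suppose that the discrete spaces are nested and that a uniformly contractive iteration of linear cost is available for a quasi-optimal method. A sufficiently large but fixed number of iterations, started from the previous approximation, then satisfies Assumption~\ref{ass:solver}. In this case the rates hold with respect to the total number of operations, and no stopping criterion for the iteration is needed.

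The proof of Theorem~\ref{thm:suff} remains valid if $\mathcal O(N_\ell)$ arbitrary further bisections are made in step~$\ell$. Hence the three sensors may be used side by side. A trained policy such as those in~\cite{bf,rl} may also be added, and it cannot destroy the rate.

There are limitations. Unlike the RNNs of~\cite{bf}, our network runs over a tree and uses the activations $x^2$ and $1/x$. The constant in Theorem~\ref{thm:suff} contains a factor $4^{ks}$, where $k$ grows with $\Csol$. The algorithm gives no computable error bound. We have not studied its pre-asymptotic behavior numerically.

\section{Analysis of the Network}\label{sec:proofs}
\subsection{Tree approximation}
We include the short proof of Binev's estimate in the form we need.

\begin{lemma}\label{lem:tree}
Let $\PP_n$ be computed from $G$ and $\TT$, and let $\TT_\star\in\T$ satisfy $\#\II(\TT_\star)\le n/2$. Then
\begin{align*}
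\EE(G,\PP_n)^2\le2\,\EE(G,\TT_\star)^2+\EE(G,\TT)^2.
\end{align*}
\end{lemma}
\begin{proof}
Write $\II:=\II(\TT)$, $\RR_n:=\II(\PP_n)$, $\RR:=\II(\TT_\star)\cap\II$, and $\sigma:=\sum_{T\in\II\setminus\RR}x_T\le\EE(G,\TT_\star)^2$. It suffices to show $\sum_{T\in\II\setminus\RR_n}x_T\le2\sigma$. We may assume that this sum is positive. Then $\#\RR_n=n$ and $\lambda:=\max_{T\in\II\setminus\RR_n}y_T>0$.

For $T\in\RR_n$, set $\xi_T:=1-\lambda/y_T\in[0,1]$, and let $n_T$ be the number of members of $\RR_n$ contained in $T$. Put $\xi_{{\rm parent}(T)}:=1$ for roots. Since $\zeta_T\xi_{{\rm parent}(T)}=\lambda+\zeta_T\xi_T\ge\lambda+(\zeta_{T'}+\zeta_{T''})\xi_T$, induction from the leaves gives $\zeta_T\ge\zeta_T\xi_{{\rm parent}(T)}\ge\lambda n_T$. Summing over the maximal simplices of $\II\setminus\RR$, we get
\begin{align*}
\sigma\ge\lambda\,\#(\RR_n\setminus\RR)\ge\lambda n/2.
\end{align*}

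The sum $\sum_{\II\setminus\RR_n}x_T$ equals the sum of $\zeta_T$ over the maximal simplices $T$ of $\II\setminus\RR_n$. Those outside $\RR$ contribute at most $\sigma$. Each one in $\RR$ with $\zeta_T>0$ satisfies $\zeta_T\le\lambda\zeta_T/y_T=\lambda\sum_{S\supseteq T}\zeta_T/\zeta_S$, where all $S$ lie in $\RR$. For fixed $S$, the quotients $\zeta_T/\zeta_S$ sum to at most one. Hence these simplices contribute at most $\lambda\#\RR\le\lambda n/2\le\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:suff}}\label{sec:proofsuff}
For $j+2k=\ell+1$, estimate~\eqref{eq:cl1} gives $N_j\le\#\CC_{\ell,k}\le3\Ccl N_j$. Hence $\sum_k\#\CC_{\ell,k}^{+k}\le6\Ccl N_{\ell+1}$ and $\#\TT_{\ell+1}\le\#\TT_\ell+6\Ccl^2N_{\ell+1}$. The term $k=0$ shows that $\TT_\ell$ refines $\TT_0^{+\ell}$. Whatever the solver returns, we thus have
\begin{align}\label{eq:cost}
N_\ell\le\cost(\ell)\le24\,\Ccl^2N_\ell.
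\end{align}
Define
\begin{align*}
B:=N_0^s\big((1+C_\delta)\|g\|+|D|^s\big),\qquad C_1:=\frac{2\Csol}{1-2^s\kappa},\qquad M:=(6\Ccl)^s\big(2|g|_{s,\EE}+2B+4C_\delta C_1B\big).
\end{align*}
By saturation, we can fix $k$ such that $\EE(g,\CC^{+k})\le B(\#\CC)^{-s}$ for all $M$-good meshes $\CC$. We claim that
\begin{align}\label{eq:ind}
\EE(g,\TT_i)\le BN_{i-2k}^{-s}\quad\text{for all }i\in\N_0.
\end{align}
For $i\le2k$, this follows from $\EE(g,\TT_i)\le C_\delta\|g\|\le BN_0^{-s}$.

Suppose that~\eqref{eq:ind} holds for all $i\le\ell$, where $\ell\ge2k$. Write $e_i:=\|g-G_i\|$. Since $h_{\TT_i}^{ds}\le|D|^s2^{-is}\le BN_i^{-s}$, Assumption~\ref{ass:solver} gives $e_i\le2\Csol BN_{i-2k}^{-s}+\kappa e_{i-1}$. Starting from $e_{-1}=\|g\|\le BN_{-1-2k}^{-s}$, we obtain
\begin{align}\label{eq:ind2}
e_i\le C_1BN_{i-2k}^{-s}\quad\text{for all }i\le\ell.
\end{align}
Let $n:=N_{\ell+1-2k}$ and $\CC:=\CC_{\ell,k}$. Choose $\TT_\star\in\T$ with $\#\II(\TT_\star)\le n/2$ and $\EE(g,\TT_\star)\le|g|_{s,\EE}(n/2)^{-s}$. Since $\CC$ refines $\PP_n$, Lemma~\ref{lem:tree} and the triangle inequality yield
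\begin{align*}
\EE(g,\CC)\le\EE(G_\ell,\PP_n)+C_\delta e_\ell&\le2\,\EE(g,\TT_\star)+\EE(g,\TT_\ell)+4C_\delta e_\ell\\
&\le2^s\big(2|g|_{s,\EE}+B+4C_\delta C_1B\big)n^{-s}.
\end{align*}
Moreover, $h_\CC^{ds}\le Bn^{-s}$ and $n\le\#\CC\le3\Ccl n$. Thus $\CC$ is $M$-good. As $\TT_{\ell+1}$ refines $\CC^{+k}$, it follows that $\EE(g,\TT_{\ell+1})\le Bn^{-s}$. This proves~\eqref{eq:ind}, and hence~\eqref{eq:ind2}, for all indices. Together with~\eqref{eq:cost}, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:elliptic}}\label{sec:proofell}
The Fredholm property gives a small amount of extra regularity, which we apply to localized pieces of the approximation error. For $|\tau|<1/2$, let
\begin{align*}
\XX_\tau:=\Big(\prod_iH^{1+\tau}_{\Gamma_i}(D)\Big)\times H^\tau(D)^{m_2}.
\end{align*}

\begin{lemma}\label{lem:shift}
There are $0<t<1/2$ and a finite rank operator $\KK v=\sum_i(v,a_i)_{L^2}\,b_i$ with $a_i,b_i\in C_c^\infty(D)^{m_1+m_2}$ such that $\LL+\KK$ is an isomorphism both from $\XX$ to $\XX^\star$ and from $\XX_t$ to $\XX_{-t}^\star$.
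\end{lemma}
\begin{proof}
Since $\LL$ has index zero, $\LL+\KK$ is invertible for some $\KK$ of finite rank. Test functions are dense in $\XX^\star$ and invertibility is an open condition. So $\KK$ can be chosen of the stated form.

Let $|\tau|\le\tau_0$, where $0<\tau_0<\min\{\alpha,1/2\}$. The maps $\GG,\DD\colon\XX_\tau\to H^\tau(D)$ are bounded, $H^{-\tau}(D)$ is the dual of $H^\tau(D)$, and the piecewise $C^{0,\alpha}$ function $A$ is a multiplier on $H^\tau(D)$; see~\cite[Section~1.4]{grisvard}. Hence $\LL+\KK\colon\XX_\tau\to\XX_{-\tau}^\star$ is bounded. After complexification, the spaces $\XX_\tau$ form a complex interpolation scale~\cite{be}, and so do their duals. \v Sne\u\i berg's theorem~\cite{sneiberg} states that, for a bounded operator between two such scales, the set of interior indices at which it is an isomorphism is open. Here this set contains $\tau=0$.
\end{proof}

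\begin{proposition}\label{prop:sat}
Under Assumption~\ref{ass:pde}, for every $\sigma>0$ there is $C>0$ such that all $\CC\in\T$ and $k\in\N$ satisfy
\begin{align*}
E(g,\CC^{+k})\le C\big(2^{-kt/d}+h_\CC^\alpha\big)\big(E(g,\CC)+\osc(f,\CC)\big)+Ch_\CC^\sigma.
\end{align*}
\end{proposition}
\begin{proof}
Hidden constants are independent of $\CC$ and $k$. Let $h$ be the mesh-size function of $\CC$.

\emph{Step 1: Interpolation.} Let $V_1$ be the Scott--Zhang interpolant~\cite{sz} of $u_1$ of degree $r+1$ which preserves the boundary conditions. Set $V:=(V_1,\Pi_\CC u_2)$ and $w:=u-V\in\XX$. The Scott--Zhang operator $I$ is a projection with $\|h^{-1}(v-Iv)\|+\|\nabla(v-Iv)\|\lesssim\|\nabla v\|$. We apply this to $v=u_1-W$, where $W$ is the minimizer in~\eqref{eq:veeser}, and obtain
\begin{align}\label{eq:w}
\|h^{-1}w_1\|+\|\GG w\|\lesssim E(g,\CC).
\end{align}
In particular, $\|\DD V\|\lesssim1$.

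\emph{Step 2: Polynomial flux.} We claim that there is a piecewise polynomial $P$ on $\CC$, of degree bounded in terms of $r,\alpha,\sigma$, such that
\begin{align}\label{eq:rho}
A\,\GG V+a(\cdot,u_1)=P+\rho,\qquad\|\rho\|\lesssim h_\CC^\alpha E(g,\CC)+h_\CC^\sigma.
\end{align}
In the linear case, we replace $u_1$ by $V_1$ in $a$, at the expense of $\|w_1\|\lesssim h_\CC E(g,\CC)$. We then replace all coefficients by Taylor polynomials of degree $\lceil\sigma\rceil$ on each element.

In the nonlinear case, fix $x_T\in T\in\CC$. The operator $I$ is locally $L^\infty$-stable and reproduces constants. Hence $|V_1-u_1(x_T)|\lesssim h_T^\alpha$ on $T$, and an inverse estimate gives $|\nabla V_1|\lesssim h_T^{\alpha-1}$. Replacing $u_1$ by $V_1$ in $A_1$ and $a$ therefore causes an error $\lesssim h_T^{\alpha-1}\|w_1\|_T$ on $T$. We then replace the coefficients by their Taylor polynomials of degree $\lceil\sigma/\alpha\rceil$ at $(x_T,u_1(x_T))$, evaluated at $(x,V_1(x))$. This causes an error $\lesssim h_T^\sigma\big\|1+|\GG V|\big\|_T$. With~\eqref{eq:w}, we get~\eqref{eq:rho}.

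\emph{Step 3: The residual.} By~\eqref{eq:pde}, all $\psi\in\XX$ satisfy
\begin{align}\label{eq:res}
\langle\LL w,\psi\rangle=R(\psi)+\int_D(f-\Pi_\CC f)\cdot\psi_1-\int_D\rho\cdot\DD\psi,
\end{align}
where $R(\psi):=\int_D(\Pi_\CC f\cdot\psi_1-P\cdot\DD\psi)$. Elementwise integration by parts gives
\begin{align*}
R(\psi)=\int_D(R_1\cdot\psi_1+R_2\cdot\psi_2)+\sum_F\int_FR_F\cdot\psi_1
\end{align*}
with (piecewise) polynomials $R_1,R_2,R_F$ of bounded degree. Here $F$ runs through the faces of $\CC$, with diameters $h_F$, and the $i$-th component of $R_F$ is set to zero if $F\subseteq\Gamma_i$. Testing with element and face bubble functions~\cite{verfuerth}, and with $\psi_2=R_2$, yields the first estimate in
\begin{align}\label{eq:eff}
\|hR_1\|+\|R_2\|+\Big(\sum_Fh_F\|R_F\|_F^2\Big)^{1/2}\lesssim\sup_{\psi\in\XX\setminus\{0\}}\frac{R(\psi)}{\|h^{-1}\psi_1\|+\|\GG\psi\|}\lesssim\mu,
\end{align}
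where $\mu:=E(g,\CC)+\osc(f,\CC)+\|\rho\|$. The second follows from~\eqref{eq:res} and~\eqref{eq:w}.

\emph{Step 4: Localization.} For a vertex $z$ of $\CC$, let $\phi_z$ be the hat function, $\omega_z$ its support, and $h_z$ the diameter of $\omega_z$. Let $\mu_z$ be the sum of the $L^2(\omega_z)$-norms of $h^{-1}w_1$, $\GG w$, $h(f-\Pi_\CC f)$, $\rho$, $hR_1$, $R_2$, and of the terms $h_F^{1/2}\|R_F\|_F$ with $F\subset\omega_z$. By~\eqref{eq:w}, \eqref{eq:eff} and finite overlap, $\sum_z\mu_z^2\lesssim\mu^2$.

The product rule and~\eqref{eq:res} with $\psi=\phi_zv$ show, for all $v\in\XX$,
\begin{align}\label{eq:loc}
\langle\LL(\phi_zw),v\rangle=\Phi_z(v)-\int_D\phi_z\rho\cdot\DD v,
\end{align}
where
\begin{align*}
\Phi_z(v):={}&R(\phi_zv)+\int_D(f-\Pi_\CC f)\cdot\phi_zv_1-\int_D(\rho+A\,\GG w)\cdot(v_1\otimes\nabla\phi_z,0,0)\\
&+\int_DA_1(\cdot,u_1)(w_1\otimes\nabla\phi_z)\cdot\DD v.
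\end{align*}
We claim that
\begin{align}\label{eq:Phi}
|\Phi_z(v)|\lesssim h_z^{-t}\mu_z\|v\|_{\XX_{-t}}.
\end{align}
Since $1-t<d/2$, the space $H^{1-t}(D)$ embeds into $L^p(D)$ with $1/p=1/2-(1-t)/d$. H\"older's inequality gives $\|v_1\|_{\omega_z}\lesssim h_z^{1-t}\|v_1\|_{H^{1-t}(D)}$. Since $1-t>1/2$, the scaled trace inequality then gives $\|v_1\|_F\lesssim h_z^{1/2-t}\|v_1\|_{H^{1-t}(D)}$ for $F\subset\omega_z$. These two estimates bound all terms of $\Phi_z(v)$ except $\int\phi_zR_2\cdot v_2$ and the last integral.

For those two, note that extension by zero is bounded in $H^t$ because $t<1/2$. By scaling,
\begin{align*}
\|\mathbf 1_T\chi\|_{H^t(D)}\lesssim h_T^{-t}\big(\|\chi\|_T+h_T\|\nabla\chi\|_T\big)\quad\text{for all }\chi\in H^1(T).
\end{align*}
We apply this on each element of $\omega_z$ to the polynomial $\chi=\phi_zR_2$ and to $\chi=w_1\otimes\nabla\phi_z$. Both functions thus have $H^t(D)$-norm $\lesssim h_z^{-t}\mu_z$. Since $A_1(\cdot,u_1)$ is a multiplier on $H^t(D)$ and $\|\DD v\|_{H^{-t}(D)}\lesssim\|v\|_{\XX_{-t}}$, we obtain~\eqref{eq:Phi}. By density, $\Phi_z\in\XX_{-t}^\star$.

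\emph{Step 5: Conclusion.} Define $v^z:=(\LL+\KK)^{-1}\big(\Phi_z+\KK(\phi_zw)\big)$. We have $\|\KK(\phi_zw)\|_{\XX_{-t}^\star}\lesssim\|w\|_{\omega_z}\lesssim\mu_z$. Therefore Lemma~\ref{lem:shift}, \eqref{eq:Phi} and~\eqref{eq:loc} imply
\begin{align*}
\|\GG v^z\|_{H^t(D)}\lesssim h_z^{-t}\mu_z,\qquad\|\GG(\phi_zw-v^z)\|\lesssim\|\rho\|_{\omega_z}.
\end{align*}
The elements of $\CC^{+k}$ in $\omega_z$ have size $\simeq2^{-k/d}h_z$. The fractional Poincar\'e inequality on each of them gives
\begin{align*}
\|(1-\Pi_{\CC^{+k}})\GG(\phi_zw)\|_{\omega_z}\lesssim(2^{-k/d}h_z)^t\|\GG v^z\|_{H^t(D)}+\|\rho\|_{\omega_z}\lesssim2^{-kt/d}\mu_z+\|\rho\|_{\omega_z}.
\end{align*}
The function on the left vanishes outside $\omega_z$. Since $g=\GG V+\sum_z\GG(\phi_zw)$ and $\Pi_{\CC^{+k}}\GG V=\GG V$, finite overlap yields $E(g,\CC^{+k})\lesssim2^{-kt/d}\mu+\|\rho\|$. Inserting~\eqref{eq:rho} completes the proof.
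\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elliptic}]
Write $\EE(\CC)$ for $E^{\rm tot}((g,f),\CC)$ in case~(a) and for $E(g,\CC)$ in case~(b). We use Proposition~\ref{prop:sat} with $\sigma:=ds+\alpha$. In case~(a) we add the estimate $\osc(f,\CC^{+k})\le2^{-k/d}\osc(f,\CC)$, and in case~(b) we insert the assumed bound on the oscillation. In both cases,
\begin{align*}
\EE(\CC^{+k})\le C\big(2^{-kt/d}+h_\CC^\alpha\big)\big(\EE(\CC)+h_\CC^{ds}\big).
\end{align*}
Given $q>0$, choose $h_0>0$ with $Ch_0^\alpha\le q/2$. Then choose $k$ with $C2^{-kt/d}\le q/2$ and $\EE(\TT_0^{+k})\le qh_0^{ds}$. If $h_\CC\le h_0$, the last display gives~\eqref{eq:strong}. Otherwise $\EE(\CC^{+k})\le\EE(\TT_0^{+k})\le qh_\CC^{ds}$. Thus~\eqref{eq:strong} holds, and Theorem~\ref{thm:suff} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fronts}}\label{sec:prooffronts}
In this section $r=0$. Simplices of equal level have comparable sizes, and each has a bounded number of neighbors.

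\begin{lemma}\label{lem:jump}
The family {\rm(S3)} is a sensor. If $s<s_\star$ and $|g|_{s,E}<\infty$, then $|g|_{s,\widehat E}<\infty$.
\end{lemma}
\begin{proof}
Write $v=\sum_{i\ge0}v^{(i)}$ with the orthogonal terms $v^{(0)}:=\Pi_{\TT_0}v$ and $v^{(i)}:=\sum_{\lev T=i-1}Q_Tv$. For $S$ of level $j<i$, we have $J_S(v^{(i)})=0$. For $j\ge i$, only pairs of neighbors in different simplices of level $i$ contribute. Both members of such a pair touch the boundary of their ancestor of level $i$. The simplices of level $j$ with this property fill a fraction $\lesssim2^{-(j-i)/d}$ of the ancestor. Hence
\begin{align}\label{eq:J}
\sum_{\lev S=j}J_S(v^{(i)})^2\lesssim2^{-(j-i)/d}\|v^{(i)}\|^2.
\end{align}
The triangle inequality and Young's convolution inequality give $\sum_SJ_S(v)^2\lesssim\|v\|^2$. So~(S3) is a sensor.

Now let $v$ be piecewise constant on $\TT\in\T$, and let $\nu\in\N$. Consider all $S\in\TT_\infty$ which meet $\partial T$ for some $T\in\TT\cup\II(\TT)$ with $0\le\lev S-\lev T<\nu$. They form a subtree which contains $\II(\TT)$. Let $\TT^{[\nu]}$ be its partition. The function $v^{(i)}$ is a combination of indicator functions of level-$i$ members of $\TT\cup\II(\TT)$. So for $S$ outside the subtree, we have $Q_Sv=0$, and $J_S(v^{(i)})=0$ whenever $i>\lev S-\nu$. With~\eqref{eq:J}, this gives
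\begin{align}\label{eq:bern}
\#\TT^{[\nu]}\lesssim2^{\nu(d-1)/d}\#\TT,\qquad\widehat E(v,\TT^{[\nu]})\lesssim2^{-\nu/(2d)}\|v\|.
\end{align}

If $|g|_{s,E}<\infty$, overlays provide nested meshes $\CC_i$ with $\#\CC_i\lesssim2^i$ and $E(g,\CC_i)\lesssim2^{-is}$. Set $g_0:=\Pi_{\CC_0}g$ and $g_i:=(\Pi_{\CC_i}-\Pi_{\CC_{i-1}})g$, so that $\|g_i\|\lesssim2^{-is}$. Since $s<s_\star$, there is $\beta$ with $2ds<\beta<d/(d-1)$. For $L\in\N$, let $\nu_i:=1+\lceil\beta(L-i)\rceil$ and $\PP:=\bigoplus_{i\le L}\CC_i^{[\nu_i]}$. By~\eqref{eq:bern},
\begin{align*}
\#\PP\lesssim\sum_{i\le L}2^i\,2^{\beta(L-i)(d-1)/d}\lesssim2^L,\qquad\widehat E(g,\PP)\lesssim E(g,\CC_L)+\sum_{i\le L}2^{-is}\,2^{-\beta(L-i)/(2d)}\lesssim2^{-Ls}.
\end{align*}
Passing to $\cl\PP$ proves the claim.
\end{proof}

The next lemma shows that saturation on any other family of meshes carries over to ours. Primes refer to the bisections of $\TT_0'$.

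\begin{lemma}\label{lem:transfer}
If $g\circ\Psi$ satisfies~\eqref{eq:strong} with $s=1/d$ for the functional $E'$ on $\T'$, then $g$ satisfies~\eqref{eq:strong} with $s=1/d$ for $\widehat E$ on $\T$.
\end{lemma}
\begin{proof}
\emph{Step 1: Patches.} Let $\CC\in\T$. For $T\in\CC$, let $\Omega_T$ be the union of the elements of $\CC$ that touch $T$. Let $c_T$ be the mean of $g$ on $\Omega_T$, and set $o_T:=\|g-c_T\|_{\Omega_T}$. If $j$ is the largest level in this patch, then $\Omega_T$ is a union of boundedly many simplices $S$ of level $j$. None of them lies in $\II(\CC)$, and any two are joined by a chain of neighbors within $\Omega_T$. Hence $o_T^2\lesssim\sum_S\big(\|g-g_S\|_S^2+J_S(g)^2\big)$, and finite overlap gives
\begin{align}\label{eq:o}
\sum_{T\in\CC}o_T^2\lesssim\widehat E(g,\CC)^2.
\end{align}
By shape regularity and since $D$ is Lipschitz, there is $c>0$ such that $\Omega_T$ contains all $x\in\overline D$ with $\dist(x,T)\le2ch_T$. Let $U_T:=\{x\in\overline D:\dist(x,T)\le ch_T\}$.

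\emph{Step 2: A comparable mesh of the other family.} Let $H$ be the continuous piecewise affine function on $\CC$ with $H(z)=\min\{h_T:z\in T\}$ at the vertices. Then $H\simeq h_T$ on $T$, and $H$ is Lipschitz uniformly in $\CC$. For $\gamma>0$, the simplices $S\in\TT_\infty'$ with $h_S>\gamma\min_SH\circ\Psi$ form a subtree. Let $\CC'$ be the closure of its partition. Each $Z\in\CC'$ satisfies $h_Z\le\gamma\min_ZH\circ\Psi$. Conversely, if $Z\notin\TT_0'$, then~\eqref{eq:cl2} provides a member $S$ of the subtree with
\begin{align*}
\max_ZH\circ\Psi\le\min_SH\circ\Psi+Ch_Z\lesssim(1+\gamma^{-1})h_Z.
\end{align*}
For $Z\in\TT_0'$, the resulting bound is trivial. We fix $\gamma$ so small that every cell $\Psi(Z)$ which meets $U_T$ lies in $\Omega_T$. These cells have size $\simeq h_T$, so there are boundedly many of them. By~\eqref{eq:o},
\begin{align*}
E'(g\circ\Psi,\CC')+h_{\CC'}\lesssim\widehat E(g,\CC)+h_\CC.
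\end{align*}

\emph{Step 3: Conclusion.} Given $q>0$, take $k$ from the hypothesis and set $v:=\big(\Pi_{(\CC')^{+k}}(g\circ\Psi)\big)\circ\Psi^{-1}$. Then
\begin{align*}
\|g-v\|\lesssim q\big(\widehat E(g,\CC)+h_\CC\big).
\end{align*}
Let $C_k$ denote constants that may depend on $k$, but not on $\CC$. The set $U_T$ meets at most $C_k$ cells of $\Psi((\CC')^{+k})$. On each of them, $v$ is constant with $|v-c_T|^2\le C_k|T|^{-1}o_T^2$.

Let $S\subset T$ have level $\lev T+i$, with $i$ so large that $S$ and its neighbors lie in $U_T$. Then $\widehat\delta_S(v)^2\le C_k2^{-i}o_T^2$. Moreover, $\widehat\delta_S(v)=0$ unless $S$ or a neighbor meets the boundary of one of these cells. This happens for at most $C_k2^{i(d-1)/d}$ simplices $S$. Summing over $i\ge\nu$ and over $T$, we get $\widehat E(v,\CC^{+\nu})\le C_k2^{-\nu/(2d)}\widehat E(g,\CC)$ for large $\nu$. Therefore
\begin{align*}
\widehat E(g,\CC^{+\nu})\le C_\delta\|g-v\|+\widehat E(v,\CC^{+\nu})\lesssim\big(q+C_k2^{-\nu/(2d)}\big)\big(\widehat E(g,\CC)+h_\CC\big).
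\end{align*}
It remains to choose first $q$ small and then $\nu$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fronts}]
We check the hypothesis of Lemma~\ref{lem:transfer}. In case~(ii), the Poincar\'e inequality gives $E'(g\circ\Psi,(\CC')^{+k})\lesssim2^{-k/d}h_{\CC'}$.

In case~(i), a change of variables shows that $u\circ\Psi$ satisfies the hypotheses of Section~\ref{sec:main1} on $D'$ and $\TT_0'$. By the proof of Theorem~\ref{thm:elliptic}(b), the field $g':=\GG(u\circ\Psi)$ satisfies~\eqref{eq:strong} with $s=1/d$. We have $g\circ\Psi=\Lambda g'$ with a matrix field $\Lambda$ such that $\Lambda$ and $\Lambda^{-1}$ are Lipschitz on each element of $\TT_0'$. Since $E'(\Lambda^{\pm1}v,\PP)\lesssim E'(v,\PP)+h_\PP\|v\|$ for every partition $\PP$ of $D'$, property~\eqref{eq:strong} passes to $g\circ\Psi$.

By Lemma~\ref{lem:transfer}, $g$ is $s$-saturated for $\widehat E$ and all $s\le1/d$. Theorem~\ref{thm:suff} and Lemma~\ref{lem:jump} now give all claims but the last.

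Let $g$ be Lipschitz on each curved cell. Call $S\in\TT_\infty$ \emph{cut} if $S$ or a neighbor meets the boundary of a cell. There are $\lesssim2^{i(d-1)/d}$ cut simplices of level $i$, and they satisfy $\widehat\delta_S(g)^2\lesssim|S|$. All others satisfy $\widehat\delta_S(g)^2\lesssim|S|h_S^2$. Bisect all simplices of level less than $j(d-1)/d$ and all cut simplices of level less than $j$. They form a subtree with $\lesssim n:=2^{j(d-1)/d}$ members. Its partition satisfies $\widehat E^2\lesssim n^{-2/d}+2^{-j/d}\lesssim n^{-2s_\star}$. By~\eqref{eq:cl1}, the rate $s_\star$ is possible for $\widehat E$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nec}}\label{sec:proofnec}
For both lower bounds, we fix the random numbers of the strategy and bound its average error over a finite family of fields from below. Taking expectations then gives one member of the family with at least this expected error.

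\begin{proof}[Proof of (a)]
Let $j\ge0$ be minimal with $N_j\ge2N$. Fix $k_0$ such that, for each simplex $T$, the continuous piecewise affine functions on its $k_0$-fold bisection that vanish on $\partial T$ form a space of larger dimension than the polynomials of degree $r+1$. For $T\in\TT_0^{+j}$, choose $u_T$ in this space, extended by zero, such that $\|\nabla u_T\|=\eta$ and $\int_T\nabla u_T\cdot\nabla P=0$ for all polynomials $P$ of degree at most $r+1$.

By~\eqref{eq:cl1}, $E(\nabla u_T,\TT)=0$ for a mesh with $\#\II(\TT)\le\Ccl(j+2^{k_0})$. So $\eta:=(1+\Ccl(j+2^{k_0}))^{-s}\gtrsim(\log N)^{-s}$ ensures $|\nabla u_T|_{s,E}\le1$. The Galerkin approximation of $\pm u_T$ vanishes on every mesh $\TT$ with $T\notin\II(\TT)$.

Consider the run in which all answers are zero, and let $\widetilde G_0$ be its output. Its meshes bisect at most $N$ simplices altogether. For at least half of all $T\in\TT_0^{+j}$, the runs for $u_T$ and $-u_T$ therefore coincide with it. Since $\|\nabla u_T-\widetilde G_0\|+\|-\nabla u_T-\widetilde G_0\|\ge2\eta$, the average error over all $\pm u_T$ is at least $\eta/2$.

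For the upper bound, note that $\TT_0^{+i}$ refines every mesh with $\#\II(\TT)\le i$. Hence $E(\nabla u,\TT_0^{+i})\le(i+1)^{-s}$, and C\'ea's lemma with~\eqref{eq:veeser} applies.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\CC$ be $M$-good and $n:=\#\CC$. The automorphism $\pi$ maps each partition $\PP$ that refines $\CC$ to a partition $\pi\PP$ of the same cardinality, and $E(g_\pi^\pm,\pi\PP)=E(g,\PP)$. For a budget of $N\le2\Ccl n$ bisections, we use the best mesh for $g$ together with $\|g-g_\pi^\pm\|\le2Mn^{-s}$. For larger $N$, we use $\cl\pi(\TT\oplus\CC)$, where $\TT$ is the best mesh for $g$ with at most $N/(2\Ccl)$ bisections. This proves $|g_\pi^\pm|_{s,E}\lesssim|g|_{s,E}+M$.

If $g$ is $s$-saturated, a single call on $\cl(\CC^{+k})$ with a suitable $k$ has the required cost and accuracy, because $E(g_\pi^\pm,\CC^{+k})=E(g,\CC^{+k})$.

Suppose now that $g$ is not $s$-saturated. Then there are $M,\eps_0>0$ such that, for every $k$, some $M$-good mesh $\CC$ with $n:=\#\CC$ satisfies
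\begin{align*}
\lambda:=E(g,\CC^{+k})>\eps_0n^{-s}.
\end{align*}
Put $\Csol:=1+2M/\eps_0$ and $\eps:=\eps_0/2$. Given $K$, choose $k$ with $2^k\ge8K$ and a corresponding mesh $\CC$. Define the solver by
\begin{align*}
G_\TT:=\begin{cases}\Pi_\TT\Pi_\CC g&\text{if }E(g_\pi^\pm,\TT)\ge\lambda/2,\\ \Pi_\TT g_\pi^\pm&\text{otherwise.}\end{cases}
\end{align*}
It is admissible, since in the first case $\|g_\pi^\pm-G_\TT\|\le E(g_\pi^\pm,\TT)+Mn^{-s}\le\Csol E(g_\pi^\pm,\TT)$.

Take any strategy of cost $Kn$, and consider the run in which every answer is $\Pi_\TT\Pi_\CC g$. Let $\TT_\star$ be the overlay of its meshes and $\widetilde G_0$ its output. Neither depends on $\pi$ or on the sign, and $\#\II(\TT_\star)\le Kn$.

Draw $\pi$ by permuting the elements of $\CC$ uniformly and by swapping the two branches at each node of the first $k$ generations independently with probability $1/2$. For $S\in\CC^{+k}$, the image $\pi(S)$ is then uniformly distributed in $\CC^{+k}$. So it lies in $\II(\TT_\star)$ with probability at most $K2^{-k}\le1/8$. The random variable
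\begin{align*}
Y:=\sum_{S\in\CC^{+k},\ \pi(S)\in\II(\TT_\star)}\|g-\Pi_Sg\|_S^2
\end{align*}
satisfies $\mathbb EY\le\lambda^2/8$ and $E(g_\pi^\pm,\TT_\star)^2\ge\lambda^2-Y$. By Markov's inequality, we have $E(g_\pi^\pm,\TT_\star)\ge\lambda/2$ for both signs with probability at least $5/6$. In this event, the runs for $g_\pi^+$ and $g_\pi^-$ coincide with the run above, and
\begin{align*}
\|g_\pi^+-\widetilde G_0\|+\|g_\pi^--\widetilde G_0\|\ge\|g_\pi^+-g_\pi^-\|=2E(g,\CC)\ge2\lambda.
\end{align*}
The average error is thus at least $5\lambda/6>\eps n^{-s}$. Since $K$ was arbitrary, the condition in~(b) fails.
\end{proof}

\begin{thebibliography}{99}
\bibitem{be} S.~Bechtel and M.~Egert, Interpolation theory for Sobolev functions with partially vanishing trace on irregular open sets, \emph{J. Fourier Anal. Appl.} 25 (2019).
\bibitem{binev} P.~Binev, Tree approximation for $hp$-adaptivity, \emph{SIAM J. Numer. Anal.} 56 (2018).
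\bibitem{bdd} P.~Binev, W.~Dahmen, and R.~DeVore, Adaptive finite element methods with convergence rates, \emph{Numer. Math.} 97 (2004).
\bibitem{bd} P.~Binev and R.~DeVore, Fast computation in adaptive tree approximation, \emph{Numer. Math.} 97 (2004).
\bibitem{bf} J.~Bohn and M.~Feischl, Recurrent neural networks as optimal mesh refinement strategies, arXiv:1909.04275.
\bibitem{nonres} P.~Bringmann, A.~Dadic, D.~Ferloni, G.~Gantner, D.~Praetorius, and J.~Streitberger, Optimal complexity of adaptive FEM for second-order linear elliptic PDEs driven by non-residual estimators, Part~I: Symmetric PDEs, arXiv:2607.14820.
\bibitem{bull} A.~D.~Bull, Spatially-adaptive sensing in nonparametric regression, \emph{Ann. Statist.} 41 (2013).
\bibitem{cnsv} C.~Canuto, R.~H.~Nochetto, R.~Stevenson, and M.~Verani, Convergence and optimality of $hp$-AFEM, \emph{Numer. Math.} 135 (2017).
\bibitem{axioms} C.~Carstensen, M.~Feischl, M.~Page, and D.~Praetorius, Axioms of adaptivity, \emph{Comput. Math. Appl.} 67 (2014).
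\bibitem{cgg} C.~Carstensen, D.~Gallistl, and J.~Gedicke, Justification of the saturation assumption, \emph{Numer. Math.} 134 (2016).
\bibitem{ckns} J.~M.~Casc\'on, C.~Kreuzer, R.~H.~Nochetto, and K.~G.~Siebert, Quasi-optimal convergence rate for an adaptive finite element method, \emph{SIAM J. Numer. Anal.} 46 (2008).
\bibitem{cdd} A.~Cohen, W.~Dahmen, and R.~DeVore, Adaptive wavelet methods for elliptic operator equations: convergence rates, \emph{Math. Comp.} 70 (2001).
\bibitem{demkowicz} L.~Demkowicz, W.~Rachowicz, and P.~Devloo, A fully automatic $hp$-adaptivity, \emph{J. Sci. Comput.} 17 (2002).
\bibitem{ds} L.~Diening and J.~Storn, Optimal AFEM convergence for any bulk parameter smaller than one, arXiv:2610.39719.
\bibitem{dl} K.~Ding and Y.~Li, Polynomial-degree-robust saturation on triangular meshes, arXiv:2611.34233.
\bibitem{dn} W.~D\"orfler and R.~H.~Nochetto, Small data oscillation implies the saturation assumption, \emph{Numer. Math.} 91 (2002).
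\bibitem{infsup} M.~Feischl, Inf-sup stability implies quasi-orthogonality, \emph{Math. Comp.} 91 (2022).
\bibitem{fnn} M.~Feischl, J.~Nick, and D.~Niederkofler, New applications for optimal adaptivity, arXiv:2611.30398.
\bibitem{grisvard} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.
\bibitem{gudi} T.~Gudi, A new error analysis for discontinuous finite element methods for linear elliptic problems, \emph{Math. Comp.} 79 (2010).
\bibitem{li} Y.~Li, Rate optimality of AFEM with maximum marking, arXiv:2611.03387.
\bibitem{prs} D.~Praetorius, M.~Ruggeri, and E.~P.~Stephan, The saturation assumption yields optimal convergence of two-level adaptive BEM, arXiv:1907.06612.
\bibitem{sz} L.~R.~Scott and S.~Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, \emph{Math. Comp.} 54 (1990).
\bibitem{sneiberg} I.~Ya.~\v Sne\u\i berg, Spectral properties of linear operators in interpolation families of Banach spaces, \emph{Mat. Issled.} 9 (1974).
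\bibitem{stevenson07} R.~Stevenson, Optimality of a standard adaptive finite element method, \emph{Found. Comput. Math.} 7 (2007).
\bibitem{stevenson08} R.~Stevenson, The completion of locally refined simplicial partitions created by bisection, \emph{Math. Comp.} 77 (2008).
\bibitem{veeser} A.~Veeser, Approximating gradients with continuous piecewise polynomial functions, \emph{Found. Comput. Math.} 16 (2016).
\bibitem{verfuerth} R.~Verf\"urth, \emph{A Posteriori Error Estimation Techniques for Finite Element Methods}, Oxford University Press, 2013.
\bibitem{rl} J.~Yang et al., Reinforcement learning for adaptive mesh refinement, arXiv:2103.01342.
\end{thebibliography}

\end{document}
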